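# Continuous-time q-learning for mean-field control with controlled common noise: inner iterations can fail, and how to do without them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Wei, Yu and Zhou proposed an Actor-Critic q-learning algorithm for mean-field control (MFC) with controlled common noise, whose Actor step runs inner iterations toward a two-layer fixed point. They left its convergence open and observed numerically that the inner iterations seem unnecessary. We study both questions for compact action sets and bounded Lipschitz data.

We first show that convergence can fail in a model with no interaction at all. If the uncontrolled part of the common noise is small, then from an open set of smooth initial policies the state-by-state version of the algorithm, with an exact critic, small steps and any number of inner iterations, converges to a non-optimal two-layer fixed point. This occurs at every temperature, over an infinite horizon and, for self-similar initial policies, over a finite one.

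We then replace policy evaluation by a convex program, and the inner iterations by one Gibbs step for each member of a finite pool of actors. Suppose that the finite-horizon HJB equation has a classical solution with bounded Lipschitz derivatives, and that bounds on this solution and on the data are known. The new algorithm then learns near-optimal policies from a resettable simulator, with no concavity, ellipticity or smallness condition. If the optimal value function and Iq-function lie in a known finite-dimensional linear family, accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ iterations and $O(\varepsilon^{-4})$ simulator calls.

## 1 Introduction

In MFC, a social planner steers a large population of cooperating agents. When the model is unknown, the planner must learn from the observed population distribution. Entropy-regularized reinforcement learning in continuous time was formulated by Wang, Zariphopoulou and Zhou (2020), and its q-learning theory is due to Jia and Zhou (2023). Wei and Yu (2025) carried it over to MFC through the integrated q-function (Iq-function).

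Ren, Wei, Yu and Zhou (2026a) found that controlled common noise makes the Iq-function nonlinear in the policy. Policy improvement is then no longer an explicit Gibbs formula. Under a concavity condition, they characterize the optimal policy as a *two-layer fixed point*. Their second paper (2026b) builds an Actor-Critic algorithm on this characterization, with an inner loop in each Actor step. It proves convergence of the inner loop for infinite-horizon linear-quadratic (LQ) problems and leaves convergence of the whole algorithm open. Its experiments suggest that the inner loop can be dropped.

Related guarantees cover other settings. Frikha, Pham and Song (2024) analyze policy gradient for LQ problems, Wang, Wei and Yu (2026) treat policy iteration for two-state models, and Frikha and Haouas (2026) study mirror descent for MFC. Bayraktar et al. (2026) and Cheng et al. (2026) develop Actor-Critic methods without common noise. For a single agent, Zhou and Lu (2023) prove convergence of a gradient flow when the Hamiltonian is strongly concave and the iterates stay uniformly smooth. They also exhibit spurious critical points caused by a double-well cost. Chen and Agazzi (2021) find a local optimum of an LQ problem within a two-parameter nonlinear policy class.

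Our contributions, all for compact action sets and bounded Lipschitz data, are as follows.

(i) *What concavity gives.* Assume that the HJB equation has a classical solution. If the Iq-functions of all iterates are regular, uniformly bounded and concave, one inner iteration suffices (Proposition 3.1). If only the data are concave, every sufficiently regular two-layer fixed point is still optimal (Proposition 3.2).

(ii) *Failure with concave data.* The exact-critic algorithm can nevertheless converge to a non-optimal fixed point when the agents do not interact (Theorem 4.1). The iterates are smooth and their limit is discontinuous. No number of small inner steps helps. The result requires a small uncontrolled common noise and holds for an open set of initial policies. Over a finite horizon, the Lipschitz constants of these policies are of order $(T-t)^{-1/2}$.

(iii) *A convergent algorithm without inner iterations.* Algorithm 1 never evaluates a policy. It assumes a classical solution of the HJB equation and a bounded convex class of critics containing the *optimal* value function and Iq-function. With the exact martingale condition, its critics converge geometrically up to a chosen tolerance (Theorem 5.3). With simulated data, its policies are near-optimal, with a geometric rate for finite-dimensional classes (Theorem 5.5). The price is a pool of actors whose size is exponential in the number of nonconcave directions of the critics.

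Several tools are borrowed. Lemma 2.4 is the three-point inequality for mirror ascent under relative smoothness (Bauschke, Bolte and Teboulle, 2017). Its state-by-state use follows Even-Dar, Kakade and Mansour (2009) and Lan (2023). Our critic draws on approximate linear programming with sampled constraints (de Farias and Van Roy, 2003, 2004) and on pessimistic critics (Zanette, Wainwright and Brunskill, 2021). Zhan et al. (2022) use linear programming to require realizability only of optimal quantities. Placing a grid on a few nonconcave directions is an idea from dense quadratic optimization and Ising models (Frieze and Kannan, 1999; Koehler, Lee and Risteski, 2022).

Section 2 gives the setup. Sections 3, 4 and 5 contain the three contributions in order.

**Notations.** A state is $s=(t,\mu)\in\mathsf S:=[0,T)\times\mathcal P_2(\mathbb R^d)$, and $\bar\mu$ is the mean of $\mu$. A *local policy* $h(a|x)$ is a Borel family of probability densities on the action set $A$. With $\mu$ understood, write
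$$\langle f,h\rangle=\iint f(x,a)h(a|x)\,da\,\mu(dx),\qquad D(h'|h)=\langle\log(h'/h),h'\rangle,\qquad \mathcal E(h)=-\langle\log h,h\rangle .$$
For a functional $f$ of $h$, put $f^\gamma=f+\gamma\mathcal E$, where $\gamma>0$ is the temperature. With $\|v\|_1=\langle1,|v|\rangle$, Pinsker's inequality gives
$$\|h'-h\|_1^2\le\int\Big(\int|h'-h|\,da\Big)^2d\mu\le2D(h'|h).\tag{1.1}$$

## 2 Setup and Preparations

### 2.1 Exploratory MFC with controlled common noise

The following assumption is in force throughout.

**Assumption 2.1.** The set $A$ is compact and has positive Lebesgue measure, and $da$ is normalized to have mass one. The functions $b,\sigma,\sigma_o,r,g$ are bounded and Lipschitz in all their arguments, with $\mathcal W_2$ as the metric on measures.

A *policy* is a Borel function $\pi(a|t,x,\mu)$ that defines a local policy $\pi(s)$ at every state. It is executed on a grid $(t_k)$ of step $\Delta\le1$, with a possibly shorter last step. At time $t_k$ the agent privately draws $a_k\sim\pi(\cdot|t_k,X_{t_k},\mu_{t_k})$. On $[t_k,t_{k+1})$,
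$$dX_u=b(u,X_u,\mu_u,a_k)\,du+\sigma(u,X_u,\mu_u,a_k)\,dW_u+\sigma_o(u,X_u,\mu_u,a_k)\,dB_u ,$$
where $\mu_u$ is the conditional law of $X_u$ given the common noise $B$. Put $s_k=(t_k,\mu_{t_k})$ and $\hat g(\mu)=\int g(x,\mu)\mu(dx)$. The value of $\pi$ is
$$J^\Delta(s;\pi)=\mathbb E\Big[\sum_k\int_{t_k}^{t_{k+1}}\big(r(u,X_u,\mu_u,a_k)+\gamma\mathcal E(\pi(s_k))\big)du+\hat g(\mu_T)\Big].$$

Let $\mathcal C_b^{1,2}$ consist of the functions $V$ on $[0,T]\times\mathcal P_2(\mathbb R^d)$ for which $V$, $\partial_tV$, $\partial_\mu V$, $\partial_x\partial_\mu V$ and $\partial^2_\mu V$ are bounded and Lipschitz. Let $\|V\|$ be the sum of these bounds and Lipschitz constants. With $\sigma_{o,h}(x)=\int\sigma_o(t,x,\mu,a)h(a|x)\,da$, define
$$\begin{aligned}\mathcal G^hV(s)={}&\partial_tV+\big\langle b\cdot\partial_\mu V+\tfrac12\mathrm{Tr}[(\sigma\sigma^\top+\sigma_o\sigma_o^\top)\partial_x\partial_\mu V],h\big\rangle\\&+\tfrac12\iint\mathrm{Tr}\big[\sigma_{o,h}(x)\sigma_{o,h}(x')^\top\partial_\mu^2V(x,x')\big]\mu(dx)\mu(dx').\end{aligned}$$
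The unregularized Iq-function of $V$ is $q[V](s,h)=\langle r,h\rangle+\mathcal G^hV(s)$. For smooth $J$, the martingale condition of Ren et al. (2026b) on a pair $(J,q)$ says that $q=q[J]$.

We call $q$ a *quadratic functional* if $q(s,h)=\frac12K_s[h]$, where
$$K_s[v]=\iint K_s(x,a,x',a')\,v(a|x)\,v(a'|x')\,da\,da'\,\mu(dx)\mu(dx')$$
and the kernel $K$ is symmetric, bounded and Lipschitz in all its arguments. Its derivative $\frac{\delta q}{\delta h}(s,h)$ is the function $(x,a)\mapsto\langle K_s(x,a,\cdot),h\rangle$. A linear term $\langle\ell,h\rangle$ has the kernel $\ell(x,a)+\ell(x',a')$. Hence $\mathcal G^hV$ and $q[V]$ are quadratic functionals.

Fix a countable family $\mathcal H$ of local policies that are Lipschitz from $\mathbb R^d$ to $L^1(A)$ and form a $\|\cdot\|_1$-dense set for every $\mu$. One such family is obtained by interpolating densities from a countable dense set on finite dyadic grids.

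**Lemma 2.2.** *Let $V\in\mathcal C^{1,2}_b$. The implied constants below depend only on the data.*

*(i) Let $s'$ be reached from $s$ by one step of length $\Delta$ with local policy $h$. Then $V(s')-V(s)$ has mean $\Delta\,\mathcal G^hV(s)+O(\|V\|\Delta^{3/2})$, and is sub-Gaussian with variance proxy $O(\|V\|^2\Delta)$.*

*(ii) If $V(T,\cdot)=\hat g$, then*
$$J^\Delta(s;\pi)=V(s)+\mathbb E\sum_k(t_{k+1}-t_k)\,q^\gamma[V](s_k,\pi(s_k))+O\big((1+\|V\|)\sqrt\Delta\big).\tag{2.1}$$
*The same holds if the local policies depend on the past of $B$.*

*(iii) If $V(T,\cdot)=0$, $\varepsilon\ge0$ and $\inf_h\mathcal G^hV\le\varepsilon$ on $\mathsf S$, then $V\ge-T\varepsilon$.*

*Proof.* Itô's formula along conditional laws (Carmona and Delarue, 2018, Section 4.3) gives
$$V(s')-V(s)=\int_t^{t+\Delta}\tfrac12\,\mathbb E\big[K_{(u,\mu_u)}(X_u,a,\tilde X_u,\tilde a)\,\big|\,B\big]du+\int_t^{t+\Delta}\mathbb E\big[\partial_\mu V(u,\mu_u)(X_u)^\top\sigma_o\,\big|\,B\big]dB_u .$$
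Here $K$ is the kernel of $\mathcal GV$, and $(\tilde X,\tilde a)$ is a conditionally independent copy of $(X,a)$. Both integrands are $O(\|V\|)$. The first equals $\mathcal G^hV(s)$ at $u=t$. Since $K$ is Lipschitz and $\mathbb E\mathcal W_2^2(\mu_u,\mu)\le\mathbb E|X_u-X_t|^2=O(\Delta)$, part (i) follows.

The expected reward of one step is likewise $\Delta\langle r,h\rangle+O(\Delta^{3/2})$. Summing over the steps gives (ii).

For (iii), fix $\iota>0$ and let $\pi(s)$ be the first $h\in\mathcal H$ with $\mathcal G^hV(s)<\varepsilon+\iota$. This policy is Borel. Summing (i) along it gives $0\le V(s)+T(\varepsilon+\iota)+O(\|V\|\sqrt\Delta)$. Let $\Delta,\iota\to0$. ∎

**Assumption 2.3.** There is $J^*\in\mathcal C_b^{1,2}$ with $J^*(T,\cdot)=\hat g$ such that $q^*:=q[J^*]$ satisfies the HJB equation $\sup_hq^{*,\gamma}(s,h)=0$ on $\mathsf S$.

Under this assumption, (2.1) gives $J^\Delta(s;\pi)\le J^*(s)+O(\sqrt\Delta)$ uniformly in $\pi$. A policy whose value is close to $J^*$ is therefore near-optimal.

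### 2.2 Two-layer fixed points and the Gibbs step

A pair $(\pi,J)$ with $J(T,\cdot)=\hat g$ is a *two-layer fixed point* if, at every $s$,
$$q^\gamma[J](s,\pi(s))=0,\qquad\pi(s)\propto\exp\Big\{\frac1\gamma\frac{\delta q[J]}{\delta h}(s,\pi(s))\Big\}.\tag{2.2}$$
The first equation says that $J$ is the continuous-time value function $J(\cdot\,;\pi)$.

Fix $s$. Let $f$ be a functional of $h$ with bounded derivative $f'(h)$, and let $\log h$ be bounded. For $\lambda\ge0$, put $\alpha=\gamma/(\lambda+\gamma)$. The *Gibbs step* of size $\alpha$ and its *score* are
$$h^+\propto h^{1-\alpha}e^{\alpha f'(h)/\gamma},\qquad
\mathsf B(f,h)=f(h)-\langle f'(h),h\rangle+\frac\gamma\alpha\int\log\Big(\int h^{1-\alpha}e^{\alpha f'(h)/\gamma}da\Big)d\mu.\tag{2.3}$$
This is the mirror ascent step for $f^\gamma$. For $\alpha=1$ it is the fixed point map of Ren et al. (2026b). The score is convex in $f$. Write
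$$\mathcal R(h',h)=f(h')-f(h)-\langle f'(h),h'-h\rangle .$$

**Lemma 2.4.** *(i) $\mathsf B(f,h)=f^\gamma(h)+(\lambda+\gamma)D(h|h^+)$.*

*(ii) If $\mathcal R\ge-\lambda D$, then $\mathsf B(f,h)\le f^\gamma(h^+)$.*

*(iii) If $\mathcal R\le\frac\gamma2D$, then every $h'$ with finite entropy satisfies*
$$f^\gamma(h')\le\mathsf B(f,h)+(\lambda+\tfrac\gamma2)D(h'|h)-(\lambda+\gamma)D(h'|h^+).$$

*Proof.* Inserting the formula for $\log h^+$ gives
$$f^\gamma(h')-\mathcal R(h',h)-\lambda D(h'|h)=\mathsf B(f,h)-(\lambda+\gamma)D(h'|h^+).$$
Take $h'=h$ for (i), $h'=h^+$ for (ii), and a general $h'$ for (iii). ∎

The *exact-critic iteration* is the Actor-Critic scheme without approximation or sampling error. Given $\pi_n$, compute $J_n=J(\cdot\,;\pi_n)$. Then obtain $\pi_{n+1}(s)$ from $\pi_n(s)$ by $L_n\ge1$ Gibbs steps for $f=q[J_n](s,\cdot)$. These $L_n$ steps are the inner iterations.

## 3 Actor-Critic Iterations under Concavity

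The first result confirms the numerical observation of Ren et al. (2026b) when concavity holds along the whole run.

**Proposition 3.1.** *Let Assumption 2.3 hold. Run the exact-critic iteration from the uniform policy, with $L_n=1$ and $\lambda_n=\kappa+n\gamma/2$. Suppose that every $J_n$ lies in $\mathcal C_b^{1,2}$, and that every $q_n=q[J_n]$ is concave in $h$ and has a kernel bounded by $\kappa$. Then $J^*-J_n\le C\log(n+1)/n$ on $\mathsf S$ for all $n\ge1$.*

*Proof.* By (1.1) and concavity, $-\kappa D\le\mathcal R\le0$. By induction, the oscillation of $\log\pi_n$ in $a$ is at most $2\kappa/\gamma$. That of $\log(\pi_{n+1}/\pi_n)$ is therefore at most $4\kappa/(\lambda_n+\gamma)$. Since $q_n^\gamma(s,\pi_n(s))=0$, Lemma 2.4(i) and Hoeffding's lemma place the score in $[0,2\kappa^2/(\lambda_n+\gamma)]$.

Because $\lambda_j+\gamma=\lambda_{j+1}+\gamma/2$, the inequalities of Lemma 2.4(iii) telescope:
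$$\sum_{j<n}q_j^\gamma(s,h')\le\frac{4\kappa^2}\gamma\log(n+1)-(\kappa+\tfrac\gamma2)\mathcal E(h').$$
Take $h'$ along a maximizing sequence of $q^{*,\gamma}(s,\cdot)$. Then $\limsup(-\gamma\mathcal E(h'))\le\sup|q^*|$, and so
$$\inf_h\mathcal G^h\Big(\frac1n\sum_{j<n}J_j-J^*\Big)\le \frac{C\log(n+1)}n .$$
Lemma 2.2(iii) gives the claim for the average of the $J_j$.

Finally, Lemma 2.4(ii) gives $q_n^\gamma(s,\pi_{n+1}(s))\ge0=q_{n+1}^\gamma(s,\pi_{n+1}(s))$. Lemma 2.2(iii) then yields $J_{n+1}\ge J_n$, so $J_n$ dominates the average. ∎

The hypothesis concerns the iterates, and one would prefer a condition on the data. Call the data *concave* if $b,\sigma,\sigma_o$ do not depend on $\mu$, $r=r_0(t,x,a)+r_1(t,\mu)$, and $r_1(t,\cdot)$ and $\hat g$ are concave along mixtures of measures.

**Proposition 3.2.** *Let the data be concave, and let $(\pi,J)$ be a two-layer fixed point with $J\in\mathcal C_b^{1,2}$ and*
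$$\int|\pi(a|t,x,\mu)-\pi(a|t,x,\mu')|\,da\le C\,\mathcal W_1(\mu,\mu').$$
*Then $\pi$ is optimal: $\sup_{\pi'}J^\Delta(s;\pi')\to J(s)$ as $\Delta\to0$.*

*Proof.* By (2.2),
$$q^\gamma[J](s,h)=-\gamma D(h|\pi(s))+\tfrac12K_s[h-\pi(s)]\le C\|h-\pi(s)\|_1^2.\tag{3.1}$$
Run $\pi$ and $\pi'$ from $s$ with the same common noise, and call the flows $\mu_k$ and $\mu_k'$. For $\upsilon\in(0,1]$, mix their state-action laws with weights $1-\upsilon$ and $\upsilon$. Write the mixture as $\mu_k^\upsilon(dx)h_k^\upsilon(a|x)\,da$.

The dynamics do not depend on $\mu$, so $\mu^\upsilon$ is the flow generated by the $h_k^\upsilon$. The conditional entropy is concave in the state-action law. The value of the mixture is therefore at least $(1-\upsilon)J^\Delta(s;\pi)+\upsilon J^\Delta(s;\pi')$.

Since $\mathcal W_1(\mu_k,\mu_k^\upsilon)\le\upsilon\mathcal W_1(\mu_k,\mu_k')$, we also have
$$\|h_k^\upsilon-\pi(t_k,\mu_k^\upsilon)\|_1\le C\upsilon\big(1+\mathcal W_1(\mu_k,\mu'_k)\big).$$
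By (2.1) and (3.1), the value of the mixture is at most $J(s)+C\upsilon^2+C\sqrt\Delta$. Moreover $J^\Delta(s;\pi)=J(s)+O(\sqrt\Delta)$. Taking $\upsilon=\Delta^{1/4}$ gives $J^\Delta(s;\pi')\le J(s)+C\Delta^{1/4}$ uniformly in $\pi'$. ∎

Thus concave data admit no regular spurious fixed point. The next section shows that the algorithm can still fail.

## 4 Failure of Inner Iterations in a Model without Interaction

### 4.1 The model and the result

Take $d=1$, $g=0$, a reward $r(a)$, and the dynamics
$$dX_t=\sigma(a_t)\,dW_t+\varsigma(a_t)\,dB^1_t+\varepsilon\,dB_t^2,\qquad|\varsigma|\le1,\quad0<\varepsilon\le1 .$$
Subtract a constant from $r$ so that $\pi^*=e^{r/\gamma}$ is a density. For a density $p$ on $A$, set
$$m(p)=\int\varsigma p\,da,\qquad S(p)=m(p)^2+\varepsilon^2,\qquad I(p)=\int p\log(p/\pi^*)\,da .$$
The regularized reward of $p$ is $-\gamma I(p)$. Hence $\pi^*$ is optimal, $J^*=0$, and $q^*$ is linear in $h$. We assume that
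$$m_*:=m(\pi^*)>0\quad\text{and}\quad\{\varsigma<0\}\text{ has positive measure}.\tag{4.1}$$
For example, $A=[-1,1]$ and $\varsigma(a)=r(a)=a$ satisfy (4.1) for every $\gamma$.

We treat two horizons together.

- For the finite horizon, put $\tau=T-t$ and $\chi=1$.
- For the infinite horizon with discount rate $\beta$, replace $\partial_tV$ by $-\beta V$ in $\mathcal G$, and put $\tau=1/\beta$ and $\chi=0$.

In both cases let $y=\bar\mu/\sqrt\tau$. A *profile* is a Borel family of densities $p(y)$ such that $m(p(\cdot))$ is locally Lipschitz and $I(p(\cdot))$ is bounded and continuous. It defines the policy $\pi(\cdot|t,x,\mu)=p(y)$.

In the relaxed formulation of Ren et al. (2026a), the mean follows $d\bar\mu=m(p)\,dB^1+\varepsilon\,dB^2$. On the clock $dv=dt/\tau$, the variable $y$ becomes the diffusion $dY=\frac\chi2Y\,dv+\sqrt{S(p(Y))}\,d\tilde B$. Therefore
$$J(s;\pi)=-\gamma\tau\,u(y),\qquad u(y)=\mathbb E_y\int_0^\infty e^{-v}I(p(Y_v))\,dv .$$
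The loss $u$ is the bounded $C^2$ solution of
$$\mathcal L_pu:=\tfrac12S(p)u''+\tfrac\chi2yu'-u=-I(p).$$
By Itô's formula, every bounded $C^2$ function $f$ with $\mathcal L_pf\le0$ is nonnegative.

Put $e=u-\frac\chi2yu'$ and $w=-u''$. The equation for $u$ becomes
$$\tfrac12S(p(y))\,w(y)=I(p(y))-e(y).\tag{4.2}$$
Since $\partial_x\partial_\mu J=0$ and $\partial_\mu^2J=\gamma w$,
$$q[J](s,h)=\gamma e+\langle r,h\rangle+\tfrac\gamma2w\big(\langle\varsigma,h\rangle^2+\varepsilon^2\big).\tag{4.3}$$
For a density $p'$ this gives $q^\gamma[J](s,p')=\gamma G(y,p')$, where
$$G(y,p')=e(y)+\tfrac12S(p')w(y)-I(p').$$

Let $\Lambda(\theta)=\log\int e^{\theta\varsigma}\pi^*da$ and $p_\theta=\pi^*e^{\theta\varsigma-\Lambda(\theta)}$, so that $m(p_\theta)=\Lambda'(\theta)$. By (4.3), the Gibbs step over *all* local policies preserves this family. It acts by
$$\theta^+=(1-\alpha)\theta+\alpha\,w(y)\Lambda'(\theta).\tag{4.4}$$

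We also allow other ascent rules. Call a sequence of profiles $(p_n)$ an *$\eta$-local ascent* if, for all $n$ and $y$, a finite chain of densities leads from $p_n(y)$ to $p_{n+1}(y)$ such that

- consecutive members are within $\eta$ in $L^1(A)$, and
- every member $p'$ satisfies $G_n(y,p')\ge0$.

Here the subscript $n$ refers to the profile $p_n$. Since $G_n(y,p_n(y))=0$, this covers every rule on profiles that increases the Iq-function at each state by small steps.

**Theorem 4.1.** *Assume (4.1). There is $\eta>0$, depending only on $(r,\varsigma,\gamma)$, with the following property. For every $\varepsilon\in(0,\eta]$ and either horizon, there is a nonempty set $\mathcal O\subset C_b^\infty(\mathbb R)$, open in the uniform norm, such that the following hold for each initial profile $p_{\theta_0(y)}$ with $\theta_0\in\mathcal O$.*

*(i) Every $\eta$-local ascent satisfies $\sup_nJ(s;\pi_n)<J^*(s)$ at every state $s$.*

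*(ii) For every sufficiently small constant step $\alpha$ and arbitrary $L_n\ge1$, the exact-critic iteration is an $\eta$-local ascent. Its profiles are smooth and converge pointwise to a discontinuous limit. The limiting value function is $C^{1,1}$ in $\bar\mu$ and strictly below $J^*$, and the limiting pair solves (2.2) for almost every $y$.*

*(iii) Over the infinite horizon, $\mathcal O$ can be chosen so that the gap in (i) is at least $c'/\beta$ at every state. Here $c'>0$ depends only on $(r,\varsigma,\gamma)$.*

The mechanism is as follows. In a thin layer where the policy is bad, the value function is convex in the mean, because the planner gains by leaving the layer quickly. Suppose that the exposure $m$ has the wrong sign there. Correcting it gradually means passing through $m=0$, which would keep the population in the layer for longer. The bad policy thus creates the barrier that protects it.

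### 4.2 Proof of Theorem 4.1

**Lemma 4.2.** *(i) For every $Y>0$ there is $C_Y$, depending only on $Y$ and $\varepsilon$, with the following property. If $f\ge0$ is $C^2$ and $\mathcal L_pf\le0$ for some profile $p$, then $|f'|\le C_Yf$ on $[-Y,Y]$.*

*(ii) Every profile satisfies $\sup|w|\le C_\varepsilon\sup_yI(p(y))$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* (i) Adding a positive constant preserves the hypothesis, so we may assume $f>0$. Then $\psi=f'/f$ satisfies
$$\psi'\le-\psi^2+(2+|y||\psi|)/\varepsilon^2 .$$
Choose $C_Y\ge4$ so that the right side is at most $-\psi^2/2$ whenever $|y|\le Y+1$ and $|\psi|\ge C_Y$. If $\psi\le-C_Y$ somewhere in $[-Y,Y]$, then $\psi$ blows up within distance $1/2$ to the right. If $\psi\ge C_Y$, it blows up within distance $1/2$ to the left. Both are impossible.

(ii) Let $\hat I=\sup_yI(p(y))$, so that $0\le u\le\hat I$. By (4.2), it suffices to bound $\psi=yu'$ when $\chi=1$. Part (i) bounds it on $[-2,2]$. For $y\ge2$,
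$$\psi'=\frac\psi y+\frac yS\big(2(u-I)-\psi\big),\qquad\frac1y\le\frac y{2S},$$
because $S\le2$. Thus $\psi\psi'<0$ whenever $|\psi|>4\hat I$. The case $y\le-2$ is symmetric. ∎

*Step 1: constants and initial profiles.* Put $c=m_*^2/2$. By Pinsker's inequality,
$$m(p)\le0\ \Longrightarrow\ I(p)\ge c.\tag{4.5}$$
By (4.1), there is $\theta_-<0$ with $m(p_{\theta_-})=-2m_1<0$. Set
$$\bar I=I(p_{\theta_-})+1,\qquad\eta^2=\frac{c\,m_1^2}{8\bar I}.$$
Since $\frac d{d\theta}I(p_\theta)=\theta\Lambda''(\theta)$, we have $I(p_\theta)<\bar I$ on $[\theta_-,0]$.

Fix $\varepsilon\le\eta$. For $\ell\le2/C_1$, with $C_1$ from Lemma 4.2(i), let $U=[-\ell,\ell]$. Take a smooth $\theta_0$ with values in $[\theta_-,0]$ that equals $\theta_-$ on $U$ and vanishes outside $[-2\ell,2\ell]$.

Choose $\psi\in C^2$ with $\psi(0)=\psi'(0)=0$ and $\mathbf 1_{[-2\ell,2\ell]}\le\psi''\le\mathbf 1_{[-3\ell,3\ell]}$. Then $0\le\psi\le3\ell|y|$ and $y\psi'\ge0$. For starting points in $U$ we have $\mathbb E|Y_v|\le Ce^{v/2}$. Itô's formula therefore gives
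$$\frac{\varepsilon^2}2\,\mathbb E\int_0^\infty e^{-v}\psi''(Y_v)\,dv\le\mathbb E\int_0^\infty e^{-v}\psi(Y_v)\,dv\le C\ell .$$
Hence $u_0\le C\bar I\ell/\varepsilon^2$ on $U$. For small $\ell$ we obtain
$$u_0<c/4,\qquad m(p_0)<-m_1,\qquad I(p_0)<\bar I\qquad\text{on }U.\tag{4.6}$$
If $\tilde p$ is another profile with loss $\tilde u$, then
$$\mathcal L_{\tilde p}(u_0-\tilde u)=\tfrac12\big(S(p_0)-S(\tilde p)\big)w_0+I(\tilde p)-I(p_0).$$
As $w_0$ is bounded, a uniformly small change of $\theta_0$ causes a uniformly small change of $u_0$. So (4.6) holds on a uniform neighborhood $\mathcal O$ of $\theta_0$.

*Step 2: monotonicity.* Consider an $\eta$-local ascent. The difference $f=u_n-u_{n+1}$ satisfies
$$\mathcal L_{p_{n+1}}f=-G_n(y,p_{n+1}(y))\le0,$$
so $f\ge0$. Apply Lemma 4.2(i) to $f$ and to $u_n$. Since $|y|C_1\le2$ on $U$,
$$0\le e_{n+1}\le e_n\le e_0\le2u_0\le c/2\qquad\text{on }U.\tag{4.7}$$

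*Step 3: the barrier never falls.* Fix $y\in U$ and define
$$\Sigma_n=\frac{2(c-e_n)}{w_n}.$$
We claim that $m(p_n)<0$ and $\Sigma_n\ge4\eta^2$ for all $n$. By (4.2), (4.5) and (4.7), the inequality $m(p_n)<0$ implies
$$w_n\ge c/2.\tag{4.8}$$
For $n=0$, (4.6) gives $w_0\le2\bar I/m_1^2$. Hence $\Sigma_0\ge c\,m_1^2/(2\bar I)=4\eta^2$.

Assume the claim for $n$. Let $p'$ be a member of the chain from $p_n$ to $p_{n+1}$ with $m(p')\le0$. Then $G_n(y,p')\ge0$ gives
$$\tfrac12S(p')w_n\ge I(p')-e_n\ge c-e_n .$$
Thus $S(p')\ge\Sigma_n\ge4\eta^2$. Since $\varepsilon\le\eta$, this forces $m(p')<-\eta$, so the next member also has negative exposure. Continuing along the chain gives $m(p_{n+1})<0$.

Write $I_{n+1}=I(p_{n+1})$, which is at least $c$. The last display for $p'=p_{n+1}$, together with (4.2), gives
$$\frac{w_{n+1}}{w_n}\le\frac{I_{n+1}-e_{n+1}}{I_{n+1}-e_n}\le\frac{c-e_{n+1}}{c-e_n}.$$
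The second inequality uses $e_{n+1}\le e_n$. Hence $\Sigma_{n+1}\ge\Sigma_n$, which proves the claim.

By (4.8), $u_n''\le-c/2$ on $U$. As $u_n\ge0$, we get $u_n(0)\ge c\ell^2/4$. Lemma 4.2(i) then bounds $u_n(y)$ away from zero at every $y$, uniformly in $n$. This proves (i).

*Step 4: the exact-critic iteration is a local ascent.* We have $I(p_\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=o(|\theta|)$, because $\Lambda'$ has finite limits at $\pm\infty$. Choose $\Theta\ge\sup|\theta_0|$ such that
$$C_\varepsilon\sup_{|\theta|\le\Theta}I(p_\theta)\le\Theta .$$
By induction, using Lemma 4.2(ii) and (4.4), we have $|w_n|\le\Theta$ and all inner iterates stay in $[-\Theta,\Theta]$. They are smooth in $y$, since the ODE for $u_n$ has smooth coefficients.

Take $\alpha\le\min\{1/(1+\Theta),\,\eta/(2\Theta)\}$. Then $\|p_{\theta^+}-p_\theta\|_1\le|\theta^+-\theta|\le\eta$. By (4.3) and (1.1), $\mathcal R\ge-\gamma\Theta D\ge-\lambda D$. Lemma 2.4(i) and (ii) now give
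$$G_n(y,p_{\theta^+})-G_n(y,p_\theta)\ge\alpha^{-1}D(p_\theta|p_{\theta^+})\ge c_1|\theta^+-\theta|^2.\tag{4.9}$$
Here $c_1>0$ because $\Lambda''>0$. So the iteration is an $\eta$-local ascent.

*Step 5: its limit.* Fix any $y\in\mathbb R$. By Step 2 and Lemma 4.2(i), the sequences $u_n(y)$, $u_n'(y)$ and $e_n(y)$ have finite total variation. By (4.2),
$$w_n-w_{n+1}=\frac2{S(p_{n+1})}\big(G_n(y,p_{n+1})+e_{n+1}-e_n\big).$$
The $w_n$ are bounded, $G_n(y,p_{n+1})\ge0$, and $\varepsilon^2\le S\le2$. Hence $\sum_nG_n(y,p_{n+1})<\infty$, and $w_n$ converges to some $w_\infty$.

List all the inner iterates in one sequence. By (4.9) its increments tend to zero. Its limit points therefore form an interval, and by (4.4) each of them solves $\theta=w_\infty\Lambda'(\theta)$. The solutions are isolated because $\Lambda'$ is analytic and bounded. So the sequence converges to a solution $\theta_\infty(y)$.

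By dominated convergence, $u_\infty=\lim u_n$ is $C^{1,1}$ and $u_\infty''=-w_\infty$ almost everywhere. The limit of (4.2) and the identity $\theta_\infty=w_\infty\Lambda'(\theta_\infty)$ are the two equations in (2.2).

The exposure $\Lambda'(\theta_\infty)$ never vanishes, since that would force $\theta_\infty=0$, whereas $\Lambda'(0)=m_*>0$. By Step 3 it is negative on $U$. If $\theta_\infty$ were continuous, the exposure would be negative everywhere. Then (4.5) would give $u_\infty\ge c$, contradicting (4.6). This proves (ii).

*Step 6: a uniform gap.* Let $\chi=0$, so that $e=u$. Put
$$\vartheta=\frac c{16\bar I(1+m_1^{-2})},\qquad U=\bigcup_{j\in\mathbb Z}[j\ell,(j+\vartheta)\ell].$$
Take $\theta_0$ smooth and $\ell$-periodic, with values in $[\theta_-,0]$ and equal to $\theta_-$ on $U$. Let it vanish outside a fraction $\vartheta(1+\varepsilon^2)$ of each period.

The function $w_0=2(I(p_0)-u_0)/S(p_0)$ has mean zero over a period. Hence
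$$\tfrac12\min u_0\le\vartheta\bar I(m_1^{-2}+1)=c/16 .$$
The bound on $w_0$ in Lemma 4.2(ii) is independent of $\ell$, so $\sup u_0<c/4$ for small $\ell$. As in Step 1, this inequality and (4.6) persist on a uniform neighborhood of $\theta_0$. Since $e=u$, (4.7) and (4.8) hold on the whole of $U$.

At any $y$, there are two cases. If $m(p_n)\ge m_*/2$, then $S(p_n)\ge c/2$, and (4.2) gives $w_n\ge-4u_n/c$. Otherwise $I(p_n)\ge c/4\ge u_n$ by Pinsker's inequality, and $w_n\ge0$. With (4.8), this yields
$$-u_n''+\frac4cu_n\ge\frac c2\mathbf 1_U,\qquad\text{so}\qquad u_n\ge\frac c2\,\Gamma*\mathbf 1_U,\quad\Gamma(y)=\frac{\sqrt c}4e^{-2|y|/\sqrt c}.$$
As $\ell\to0$, $\Gamma*\mathbf 1_U\to\vartheta c/4$ uniformly. For small $\ell$ we conclude that $u_n\ge\vartheta c^2/16$ everywhere. This proves (iii), with $c'=\gamma\vartheta c^2/16$. ∎

**Remark 4.3.** The sign change in (4.1) is unnecessary if the population consists of two distinguishable halves. Let $\varsigma$ be any function that is not a.e. constant and has $m_*>0$. Replace $\bar\mu$ by $(\bar\mu_1-\varkappa\bar\mu_2)/2$, where $\bar\mu_1,\bar\mu_2$ are the group means. Identify a pair of group policies with their product density on $A^2$. This gives the model above with temperature $\gamma/2$, reward $(r(a_1)+r(a_2))/2$, exposure $(\varsigma(a_1)-\varkappa\varsigma(a_2))/2$ and uncontrolled noise $(1-\varkappa)\varepsilon/2$. It satisfies (4.1) for $\varkappa<1$ close to $1$.

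By contrast, if $\sigma_o$ does not depend on the action, then $q[J]$ is affine in $h$. In that case (2.2) implies the HJB equation.

## 5 A q-Learning Algorithm without Inner Iterations

We return to the general finite-horizon problem under Assumption 2.3. In Section 4, the trap was created by the value function of a bad policy. We therefore stop asking the critic to evaluate the current policy.

### 5.1 The algorithm

A *critic* is a pair $(J,q)$, where $J\in\mathcal C_b^{1,2}$, $J(T,\cdot)=\hat g$, and $q$ is a quadratic functional. As in Ren et al. (2026b), $\hat g$ is known.

A set of pairs is *bounded* if $\|J\|$ and the bounds and Lipschitz constants of the kernels are uniformly bounded on it. On bounded sets we use pointwise convergence of $J$, its derivatives and the kernel. This topology is metrizable, and closed bounded sets are compact by the Arzelà-Ascoli theorem.

Throughout this section, $\mathcal C$ is a convex, closed and bounded class of critics that contains $(J^*,q^*)$. It may be the whole ball of a sufficiently large radius. The next lemma shows that the entropy offsets the convexity of the critics outside finitely many directions.

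**Lemma 5.1.** *There are a constant $\kappa$ and a Borel family of bounded maps $F_s:\mathbb R^d\times A\to\mathbb R^{k(s)}$, depending only on $\mathcal C$ and $\gamma$, with the following properties. All kernels in $\mathcal C$ are bounded by $\kappa$, and for all $h,h'$,*
$$K_s[h'-h]\le|\langle F_s,h'-h\rangle|^2+\gamma D(h'|h),\qquad|\langle F_s,h'-h\rangle|^2\le2\kappa D(h'|h),\qquad|\langle F_s,h\rangle|^2\le\kappa.\tag{5.1}$$
*If all $q$ in $\mathcal C$ are concave in $h$, one can take $k=0$. One can take $k\le4\kappa^2/\gamma^2$, whatever the dimension $d$, if the kernels are bounded by $\kappa$ and have the form*
$$\ell(x,a)+\ell(x',a')+\varphi_s(x,a)^\top\sum_{i=1}^p\theta_iK_s^i(x,x')\,\varphi_s(x',a').\tag{5.2}$$
*Here $\varphi$ and the symmetric matrix kernels $K^i$ are fixed and Borel, $|\varphi|\le1$, $|\theta|\le1$, and $\sum_i|K^i|^2\le\kappa^2$ in the Frobenius norm.*

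*Proof.* The concave case is immediate. In general, let $R$ bound the kernels and their Lipschitz constants. Put $v=h'-h$ and $\bar v(x)=\int|v|\,da$.

Split $A$ into $k_A$ cells $C'$ of diameter at most $\gamma/(16R)$. Take the smallest centered ball of integer radius whose complement has $\mu$-mass at most $(\gamma/8R)^2$, and split it into cells $C$ with the same diameter bound. Let $\tilde K$ be $K_s$ frozen on products of cells, and zero outside the ball. By (1.1),
$$|K_s[v]-\tilde K[v]|\le\Big(\frac\gamma4+\frac\gamma4\Big)\int\bar v^2d\mu\le\gamma D(h'|h).$$
Summing over the cells with $\mu(C)>0$, the Cauchy-Schwarz inequality gives
$$\tilde K[v]\le R\Big(\sum_{C,C'}|\langle\mathbf 1_{C\times C'},v\rangle|\Big)^2\le Rk_A\sum_{C,C'}\frac{\langle\mathbf 1_{C\times C'},v\rangle^2}{\mu(C)}\le Rk_A\int\bar v^2d\mu .$$
So (5.1) holds with $\kappa=Rk_A$ and the features $\sqrt{\kappa/\mu(C)}\,\mathbf 1_{C\times C'}$. Its third inequality is the last bound above, applied to $v=h$.

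For (5.2), view the $K_s^i$ as operators on $L^2(\mu)$ and put $Q=(\sum_i(K_s^i)^2)^{1/2}$. Then $\mathrm{Tr}\,Q^2\le\kappa^2$ and $(\sum_i\theta_iK_s^i)^2\preceq Q^2$. The square root is operator monotone, so $\sum_i\theta_iK^i_s\preceq Q$.

At most $4\kappa^2/\gamma^2$ eigenvalues of $Q$ exceed $\gamma/2$. Their eigenspaces consist of bounded functions, because $Q^2$ has a bounded kernel. The Gram-Schmidt procedure gives an orthonormal basis $(e_j)$ of their span that is Borel in $s$. Take $F_s^j=\varphi_s\cdot Q^{1/2}e_j$. With $\hat v=\int\varphi_sv\,da$,
$$K_s[v]\le(\hat v,Q\hat v)_{L^2(\mu)}\le|\langle F_s,v\rangle|^2+\tfrac\gamma2\|\hat v\|^2,\qquad|\langle F_s,v\rangle|^2\le\kappa\|\hat v\|^2 .$$
Now use (1.1). The last inequality with $v=h$ gives the third bound in (5.1). ∎

Fix a tolerance $\zeta$. Let $Z_s$ be a finite $\zeta$-net of the ball of radius $\sqrt\kappa$ in $\mathbb R^{k(s)}$, depending only on $k(s)$. If $k=0$, it is a single point and we may take $\zeta=0$. For a critic and $z\in Z_s$, define
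$$f^q_{s,z}(h)=q(s,h)-\tfrac12|\langle F_s,h\rangle-z|^2 .$$
By (1.1) and (5.1), its remainder satisfies $-2\kappa D\le\mathcal R\le\frac\gamma2D$. All of Lemma 2.4 therefore applies with
$$\lambda=2\kappa,\qquad\alpha=\frac\gamma{2\kappa+\gamma},\qquad\rho:=\frac{\lambda+\gamma/2}{\lambda+\gamma}=1-\frac\alpha2 .$$

> **Algorithm 1.**
>
> **Inputs:** a probability measure $\nu$ on $\mathsf S$; a set $\mathsf S_0\subset\mathsf S$ of test states; the closed convex set $\mathcal C_0\subset\mathcal C$ of critics that pass the martingale test; an initial policy $\pi_0$ with bounded logarithm.
>
> Set $h^0_{s,z}=\pi_0(s)$. For $n=0,1,2,\dots$:
>
> 1. **Critic step.** Let $(J_n,q_n)$ minimize $\int J\,d\nu$ over $(J,q)\in\mathcal C_0$, subject to $\mathsf B(f^q_{s,z},h^n_{s,z})\le0$ for all $s\in\mathsf S_0$ and $z\in Z_s$.
> 2. **Actor step.** Obtain $h^{n+1}_{s,z}$ from $h^n_{s,z}$ by one Gibbs step for $f_{s,z}^{q_n}$.
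> 3. **Output.** Set $\hat\pi_n(s)=h_{s,z}^{n+1}$ for the first $z\in Z_s$ that maximizes $\mathsf B(f^{q_n}_{s,z},h^n_{s,z})$.

The Critic step is a convex program on a compact set. The actors need to be stored only on $\mathsf S_0$. At any other state they can be recomputed from $q_0,\dots,q_n$.

Put
$$E_n=\big(\tfrac\kappa2+\gamma\sup|\log\pi_0|\big)\rho^n+\zeta^2,\qquad d_j(s)=\sup_h|q_j-q^*|(s,h).$$
For the analysis, we use the convex combinations
$$(\bar J_n,\bar q_n)=\rho^n(J^*,q^*)+(1-\rho)\sum_{j<n}\rho^{n-1-j}(J_j,q_j).$$
They determine the individual critics through
$$(1-\rho)(J_n-J^*)=(\bar J_{n+1}-J^*)-\rho(\bar J_n-J^*),\tag{5.3}$$
and likewise for $q_n$.

**Lemma 5.2.** *Suppose that $(J^*,q^*)\in\mathcal C_0$. Then every Critic step is feasible, $(\bar J_n,\bar q_n)\in\mathcal C_0$, and*
$$\int(\bar J_n-J^*)\,d\nu\le0,\qquad\inf_h(\bar q_n-q^*)(s,h)\le\tfrac12E_n\quad\text{for }s\in\mathsf S_0.\tag{5.4}$$
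*At every $s\in\mathsf S$,*
$$-q^{*,\gamma}(s,\hat\pi_n(s))\le\frac{E_n}\alpha+2\sum_{j\le n}\rho^{n-j}d_j(s).\tag{5.5}$$

*Proof.* By Lemma 2.4(ii),
$$\mathsf B(f^q_{s,z},h)\le q^\gamma(s,h^+).\tag{5.6}$$
Since $q^{*,\gamma}\le0$, the optimal pair is feasible whatever the actors are. Hence $\int J_n\,d\nu\le\int J^*d\nu$ for all $n$, which gives the first part of (5.4). Convexity gives $(\bar J_n,\bar q_n)\in\mathcal C_0$.

Fix $s$ and $\iota>0$. Choose $h'$ with $q^{*,\gamma}(s,h')\ge-\iota$, and $z\in Z_s$ within $\zeta$ of $\langle F_s,h'\rangle$. Write
$$D_j=(\lambda+\gamma)D(h'|h^j_{s,z}),\qquad\mathsf B_j=\mathsf B(f_{s,z}^{q_j},h_{s,z}^j).$$
Since $|q^*|\le\kappa/2$, we have $\alpha D_0\le\frac\kappa2+\gamma\sup|\log\pi_0|+\iota$. Lemma 2.4(iii) gives
$$q_j^\gamma(s,h')\le\mathsf B_j+\tfrac12\zeta^2+\rho D_j-D_{j+1}.\tag{5.7}$$

If $s\in\mathsf S_0$, then $\mathsf B_j\le0$. Multiply (5.7) by $(1-\rho)\rho^{n-1-j}$ and sum over $j<n$. This gives
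$$(\bar q_n-q^*)(s,h')\le\iota+\tfrac12\zeta^2+\tfrac\alpha2\rho^nD_0 .$$
Letting $\iota\to0$ completes (5.4).

For a general $s$, (5.6) gives $\mathsf B_j\le d_j(s)$. Together with the output rule, it also gives $\mathsf B_n\le q^{*,\gamma}(s,\hat\pi_n(s))+d_n(s)$. The left side of (5.7) is at least $-\iota-d_j(s)$. Multiply (5.7) by $\rho^{n-j}$ and sum over $j\le n$ to get
$$0\le q^{*,\gamma}(s,\hat\pi_n(s))+\rho^{n+1}D_0+\sum_{j\le n}\rho^{n-j}\big(2d_j(s)+\iota+\tfrac12\zeta^2\big).$$
Letting $\iota\to0$ gives (5.5). ∎

### 5.2 Convergence under the exact martingale condition

**Theorem 5.3.** *Let Assumptions 2.1 and 2.3 hold, and let $\mathcal C$ be convex, closed and bounded with $(J^*,q^*)\in\mathcal C$. Run Algorithm 1 with $\mathsf S_0=\mathsf S$ and $\mathcal C_0=\{(J,q)\in\mathcal C:q=q[J]\}$. Then, for all $n$,*
$$\|J_n-J^*\|_{L^1(\nu)}\le\frac{4T}\alpha\Big[\big(\tfrac\kappa2+\gamma\sup|\log\pi_0|\big)\Big(1-\frac\alpha2\Big)^n+\zeta^2\Big].$$

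*Proof.* We have $\bar q_n-q^*=\mathcal G(\bar J_n-J^*)$. By (5.4) and Lemma 2.2(iii), $\bar J_n-J^*\ge-TE_n/2$. The integral of this function is nonpositive, so its $L^1(\nu)$ norm is at most $TE_n$. Now apply (5.3). ∎

### 5.3 Model-free convergence

We use the simulator of Ren et al. (2026b). Given $(s,h)$, it returns the aggregated reward $\langle r,h\rangle$ and the state after one step of length $\Delta$.

Let $\nu$ have full support. Draw $M$ independent tests $(s_i,h_i)$, with $s_i\sim\nu$ and with $h_i$ drawn independently from a law that charges every element of $\mathcal H$. Discard the tests with $t_i>T-\Delta$. Call the simulator $N$ times at each remaining test, obtaining states $s_{i1},\dots,s_{iN}$. Form the temporal differences
$$\hat R_i(J,q)=\frac1{N\Delta}\sum_{l=1}^N\big(J(s_{il})-J(s_i)\big)+\langle r,h_i\rangle-q(s_i,h_i).$$
For a threshold $\delta$, run Algorithm 1 with
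$$\mathsf S_0=\{s_i\},\qquad\mathcal C_0=\{(J,q)\in\mathcal C:\max_i|\hat R_i(J,q)|\le\delta\}.\tag{5.8}$$
Each Critic step now imposes only finitely many constraints on $\mathcal C$. The next lemma replaces the usual assumption that the data cover the optimal flow.

**Lemma 5.4.** *Let $\mathcal D$ be a closed bounded set of pairs $(V,p)$, where $V\in\mathcal C_b^{1,2}$, $V(T,\cdot)=0$ and $p$ is a quadratic functional. Suppose that no pair in $\mathcal D$ vanishes identically. There are $\omega,c,C>0$ such that, for $\Delta\le\omega$ and with probability at least $1-Ce^{-cM}$, every $(V,p)\in\mathcal D$ satisfies*
$$\max\Big\{\int V\,d\nu,\ \max_i\big|\mathcal G^{h_i}V(s_i)-p(s_i,h_i)\big|,\ \max_i\inf_hp(s_i,h)\Big\}>\omega.\tag{5.9}$$

*Proof.* The maps $s\mapsto\inf_hp(s,h)$ and $s\mapsto\sup_h|p(s,h)|$ are Lipschitz, uniformly on bounded sets of pairs. Indeed, given $s,s'$ and $h'$, take an optimal coupling $(X,X')$ of $\mu$ and $\mu'$, and draw $a\sim h'(\cdot|X')$. Let $h$ be the conditional density of $a$ given $X$. Then $|p(s,h)-p(s',h')|\le C(|t-t'|+\mathcal W_2(\mu,\mu'))$.

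Since $A$ is compact, convergence of pairs in a bounded set implies convergence of $p(s,h)$ uniformly in $h$. It follows that $\inf_hp(s,h)$ is jointly continuous in the pair and $s$. So is $\mathcal G^hV(s)-p(s,h)$ for each $h\in\mathcal H$.

Every pair in $\mathcal D$ has at least one of the following properties:

- $\int V\,d\nu>0$;
- $\mathcal G^hV(s)\ne p(s,h)$ for some $s\in\mathsf S$ and $h\in\mathcal H$;
- $\inf_hp(s,h)>0$ for some $s\in\mathsf S$.

Otherwise $p=\mathcal GV$ by density of $\mathcal H$, and Lemma 2.2(iii) gives $V\ge0$. Full support of $\nu$ then forces $V=0$, and hence $p=0$.

By joint continuity, the property holds with a positive margin on a neighborhood of the pair. In the last two cases it does so for all $s$ in an open set bounded away from time $T$. Cover $\mathcal D$ by finitely many such neighborhoods. Each corresponding open set, with its local policy when one is needed, is hit by a single test with positive probability. All are hit with probability at least $1-Ce^{-cM}$. ∎

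**Theorem 5.5.** *Let Assumptions 2.1 and 2.3 hold. Let $\mathcal C$ be convex, closed and bounded with $(J^*,q^*)\in\mathcal C$, and let $\nu$ have full support. There is $C_0$ such that Algorithm 1 with (5.8) and $\delta\ge C_0\sqrt\Delta$ has the following properties.*

*(i) Fix $s\in\mathsf S$ and $\varepsilon>0$. There is $n_0$ with the following property. If $M$ is large enough, $\zeta$ and $\delta$ are small enough, and then $N$ is large enough, we have, with probability at least $1-\varepsilon$,*
$$J^\Delta(s;\hat\pi_n)\ge J^*(s)-\varepsilon\qquad\text{for all }n\ge n_0 .$$

*(ii) Suppose that $\mathcal C$ lies in a finite-dimensional affine space. There are $c,C>0$, depending on the model, $\mathcal C$, $\pi_0$ and the law of the tests, with the following property. For $\Delta\le c$, with probability at least $1-Ce^{-cM}-CMe^{-cN\Delta\delta^2}$,*
$$J^*(s)-J^\Delta(s;\hat\pi_n)\le C\big((n+1)\rho^n+\zeta^2+\delta\big)\qquad\text{for all }n\text{ and }s .$$

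*Proof.* Let $R_i(J,q)=(q[J]-q)(s_i,h_i)$. By Lemma 2.2(i), we can choose $C_0$ so that the bias of $\hat R_i$ is at most $\frac12C_0\sqrt\Delta\le\delta/2$ on $\mathcal C$. Let $\Omega_0$ be the event that $|\hat R_i-R_i|\le\delta$ on $\mathcal C$ for all $i$.

The functions $J$ in $\mathcal C$ are uniformly bounded and Lipschitz. Empirical measures on a separable metric space converge in the bounded Lipschitz metric. Hence $\mathbb P(\Omega_0)\to1$ as $N\to\infty$, for fixed $M,\Delta,\delta$. In case (ii), the sub-Gaussian bound of Lemma 2.2(i), applied to a basis, gives $\mathbb P(\Omega_0^c)\le CMe^{-cN\Delta\delta^2}$.

On $\Omega_0$, the optimal pair belongs to $\mathcal C_0$, and $|R_i|\le2\delta$ on $\mathcal C_0$. By (5.4),
$$\text{the left side of (5.9) at }(\bar J_n-J^*,\bar q_n-q^*)\text{ is at most }\max\{2\delta,E_n/2\}.\tag{5.10}$$

We first prove (ii). Apply Lemma 5.4 to the unit sphere of the finite-dimensional space spanned by differences of critics in $\mathcal C$. The left side of (5.9) is positively homogeneous. Hence (5.10) gives $\sup|\bar q_n-q^*|\le C(E_n+\delta)$. By (5.3), $\sup_sd_n(s)\le C(E_n+\delta)$. Insert this into (5.5) and apply (2.1) with $V=J^*$.

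For (i), note that the coefficients are bounded, so $\mathbb E|X_u-X_t|^4\le C$ for all policies and grids. Let $\mu$ be the initial law. For each $H$, the set
$$\{\mathcal L(\xi+\xi'):\xi\sim\mu,\ \mathbb E|\xi'|^4\le H\}$$
is relatively compact in $\mathcal P_2(\mathbb R^d)$. Given $\iota>0$, Markov's inequality therefore provides a compact set $\mathsf Q\subset[0,T]\times\mathcal P_2(\mathbb R^d)$ such that $\mathbb P(s_k\notin\mathsf Q)\le\iota$ for all policies, grids and $k$.

Apply Lemma 5.4 to
$$\mathcal D=\Big\{(J-J^*,q-q^*):(J,q)\in\mathcal C,\ \sup_{\mathsf Q}\sup_h|q-q^*|\ge\iota\Big\}.$$
This set is closed by the continuity established in the proof of that lemma. Take $\delta,\zeta$ small and $n_1$ large, so that $\Delta\le\omega$ and the bound in (5.10) is at most $\omega$ for $n\ge n_1$. Then $\sup_{\mathsf Q}\sup_h|\bar q_n-q^*|<\iota$ for $n\ge n_1$.

By (5.3), $d_n\le4\iota/\alpha$ on $\mathsf Q$ for $n\ge n_1$. Also $d_n\le\kappa$ everywhere. Hence (5.5) and (2.1) give
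$$J^*(s)-J^\Delta(s;\hat\pi_n)\le C\big(\iota+\rho^{n-n_1}+\zeta^2+\sqrt\Delta\big),$$
with $C$ independent of $\iota$. Choose $\iota$ first, then $M,\delta,\zeta,n_0$, and finally $N$. ∎

In case (ii), fix the confidence level and take $\delta\asymp\zeta^2\asymp\varepsilon$ and $\Delta\asymp\varepsilon^2$. An $\varepsilon$-optimal policy then requires $O(\log(1/\varepsilon))$ iterations and $O(\varepsilon^{-4})$ simulator calls. The pool contains $O(\varepsilon^{-k/2})$ actors per state and uses no additional simulator calls.

For a class of concave critics, the pool is a single actor. This applies to the finite-horizon model of Section 4, where $q^*$ is linear. There Algorithm 1 converges from the same initial policies that trap the exact-critic iteration.

We conclude with what is not covered. Theorem 4.1 does not decide whether the exact-critic iteration can fail for concave data over a finite horizon when the initial policy is uniformly Lipschitz up to time $T$. The results of Section 5 concern a new algorithm, assume classical solvability of the HJB equation, and exclude unbounded action sets such as those of LQ models.
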